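\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{The Asymptotic Capacity Region of One-Round Secure Embedding Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secure embedding aggregation, in which each of $N$ clients must obtain the average embeddings of its own private entities through a single server. Each client sends one message and receives one reply, using keys distributed in advance. Let $U$ and $D$ be the lengths of these messages, relative to the size of one client's embeddings. For long embeddings, we construct a protocol that attains every pair with $1/U+1/D\le1$, for any number of clients and entities. It is perfectly private against the server and against any coalition of clients, and it hides even the union of the entity sets. We prove that every protocol, linear or not, satisfies $1/U+1/D\le1+1/\lfloor N/2\rfloor$ when the entity universe is large enough. This determines the capacity region as $N\to\infty$: hiding the entities exactly doubles the minimum traffic. The protocol applies to every linear map selected by private inputs, and gives a perfectly private one-time anonymous router with the asymptotically optimal rate $1/2$.
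\end{abstract}

\section{Introduction}

In federated representation learning, each client trains embeddings for the entities that occur in its data. It uploads them to a server, and downloads for each entity the average over all clients that hold it. Without privacy, a client with $s$ entities and embeddings of length $d$ sends and receives about $sd$ symbols, however large the system is.

Tang, Zhu, Li and Sun~\cite{secea} posed the problem of doing this while hiding both the embeddings and the entity sets. Their SecEA protocol gives up much of the efficiency of the plain procedure. Every client secret shares a vector for every entity in the union, which can multiply its upload by a factor of order $N$. The clients then answer one another's retrieval queries, so the server mostly relays messages. SecEA also reveals the union, tolerates fewer than $N/2$ colluding clients, and is only computationally private against the server. This leaves a basic question. Can the server perform the aggregation itself, in one upload and one download of nearly the original size, without learning which vectors it is averaging?

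The answer would seem to be no. Each client is in effect retrieving data privately from a single server, which classically requires downloading everything~\cite{pir}. We show that this obstacle is present when the uploads have no redundancy, but that a small amount of redundancy removes it. Let $U$ and $D$ be the upload and download per client, divided by $sd$. Our results are as follows.

\begin{itemize}
\item We give a perfectly private one-round protocol, BlindEA, that attains every pair with
\begin{equation}\label{eq:main}
1/U+1/D\le1
\end{equation}
as $d\to\infty$ (Theorem~\ref{thm:ach}). Thus $U=D=2$ suffices, and so does $U=1+\epsilon$, $D=1+1/\epsilon$. The same loads suffice for every linear map selected by the clients' private inputs.
\item Region \eqref{eq:main} is the capacity region in the limit of many clients and entities (Theorem~\ref{thm:cap}). The converse covers nonlinear protocols, unlimited keys, and any preliminary private alignment of the entities.
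\item With any number of rounds, $U+D\ge3$ (Theorem~\ref{thm:int}). Interaction can therefore save at most a quarter of the traffic of BlindEA.
\end{itemize}
These are capacity results. BlindEA uses one-time correlated keys and an embedding length exponential in $(Ns)^2$, whereas SecEA needs neither.

Capacity results for secure aggregation, such as \cite{zhaosun,yi,suninter}, concern a sum that is not itself secret. The closest model is Sun's oblivious server~\cite{sunobl}, where all clients obtain the sum of all inputs in one upload and one download, with $U=D=1$. Applying such a scheme to every possible entity makes the upload proportional to the size of the universe. Private simultaneous messages~\cite{fkn,ik} handle general functions, but the generic constructions do not give bounded loads. Non-interactive anonymous routers~\cite{shiwu,bko} apply a hidden permutation at one server. They have reusable keys and tolerate collusion with the router, but rest on computational assumptions. The information-theoretic model of~\cite{sunanon} hides one active sender from one receiver. To our knowledge, no perfectly private one-round protocol with bounded loads was known, even for hidden permutations.

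Our construction uses the classical anticommutation identity of the exterior algebra. Codes indexed by subsets, with or without signs, appear in caching~\cite{man,wan} and storage~\cite{det}. The factor two and the form of \eqref{eq:main} parallel interference alignment~\cite{cj,yao}, which suggested the approach. We also use Beaver's masking of coefficients~\cite{beaver}. Amortizing over very long secrets to obtain a constant rate has a precedent in conditional disclosure of secrets~\cite{aa}.

\noindent{\bf Notation.} We write $[m]=\{1,\ldots,m\}$ and $X_S=(X_i)_{i\in S}$. The field $\F$ has $q$ elements.

\section{Problem Formulation}\label{sec:problem}

There are $N\ge2$ clients, one server, and a universe $[M]$ of entities. Client $n$ holds a set $\cE_n\subseteq[M]$ of size at most $s\le M$, and an embedding $h_{n,e}\in\F^d$ for each $e\in\cE_n$. As in~\cite{secea}, it must obtain for each $e\in\cE_n$ the average
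\begin{equation}\label{eq:task}
h_e=\frac1{c_e}\sum_{v:\,e\in\cE_v}h_{v,e},\qquad c_e=|\{v:e\in\cE_v\}|.
\end{equation}
We assume that the characteristic of $\F$ exceeds $N$, so that \eqref{eq:task} is defined.

The server holds a key $Z_0$ and client $n$ holds a key $Z_n$. The tuple $Z=(Z_0,\ldots,Z_N)$ takes finitely many values, is independent of the inputs, and includes all local randomness. In a \emph{one-round protocol}, client $n$ uploads a function $X_n$ of its input and $Z_n$. The server returns to it a function $Y_n$ of $(Z_0,X_{[N]})$. Client $n$ must recover its averages without error from its input, $Z_n$ and $Y_n$.

\noindent{\bf Threat Model.} The adversary is honest-but-curious and computationally unbounded. It controls either the server or an arbitrary set of clients. As in~\cite{secea}, the server does not collude with clients. Each link is seen only by its two ends.

\noindent{\bf Security Goals.} A protocol is \emph{private} if it has both of the following properties.
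\begin{itemize}
\item \emph{Privacy against the server.} The distribution of $(Z_0,X_{[N]})$ is the same for all inputs.
\item \emph{Privacy against clients.} For every $\cT\subseteq[N]$, the distribution of $(Z_{\cT},Y_{\cT})$ depends only on the inputs and outputs of the clients in $\cT$.
\end{itemize}
These conditions protect the embeddings, the entity sets, their sizes, their union and the counts $c_e$, up to what a coalition's own inputs and outputs imply.

\noindent{\bf Communication Loads.} A protocol has loads $(U,D)$ if each upload lies in an alphabet of size at most $q^{Usd}$ and each download lies in an alphabet of size at most $q^{Dsd}$. A pair is \emph{achievable} if it is a limit of the loads of private one-round protocols, where $d$ may vary. The \emph{capacity region} $\cR$ is the set of achievable pairs for the given $N,M,s,\F$.

\noindent{\bf Hidden Linear Maps.} We solve a more general problem. There are $P=Ns$ slots, and each client owns $s$ of them. Slot $p$ carries a private vector $w_p\in\F^d$. Client $n$ also has a private control input $\theta_n$ from a finite set $\Theta_n$ that does not depend on $d$. A public function assigns a matrix $A(\theta)\in\F^{P\times P}$ to each $\theta\in\Theta=\prod_n\Theta_n$. The owner of slot $j$ must obtain
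\begin{equation}\label{eq:map}
o_j=\sum_{p\in[P]}A(\theta)_{jp}\,w_p .
\end{equation}
Privacy and loads are defined as above.

To obtain \eqref{eq:task}, let $\theta_n=\cE_n$. Each client puts its embeddings into its slots in increasing order of entity, and puts zero into unused slots. Set $A(\theta)_{jp}=1/c_e$ if slots $j$ and $p$ hold the same entity $e$, and $A(\theta)_{jp}=0$ otherwise.

\section{BlindEA Protocol}\label{sec:protocol}

Fix public matrices $A_0,\ldots,A_r$ and a function $\lambda:\Theta\to\F^r$ with
\begin{equation}\label{eq:affine}
A(\theta)=A_0+\sum_{i=1}^r\lambda_i(\theta)A_i .
\end{equation}
This is always possible with $r=P^2$, by taking $A_0=0$ and letting the other $A_i$ be the matrix units.

The clients share a uniform vector $\rho\in\F^r$, and the server learns only $\beta=\lambda(\theta)-\rho$. The server can apply the part of \eqref{eq:affine} that corresponds to $\beta$. The difficulty is the remaining part, $\sum_i\rho_iA_i$: the clients know it but cannot combine their vectors, and the server can combine vectors but must not know it. We express this part through an operator applied locally by the clients and a fixed operator applied by the server.

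\subsection{Encoding Operators}

Choose an integer $0\le k\le r$ and let $d=\ell\binom rk$. Let $\Lambda^m$ be the space of formal sums $\sum_S v_S\mathbf e_S$, where $S$ ranges over the $m$-subsets of $[r]$ and $v_S\in\F^\ell$. Put $\Lambda^{-1}=\Lambda^{r+1}=0$. We identify $\F^d$ with $\Lambda^k$. Then
\begin{equation}\label{eq:dims}
\dim\Lambda^{k-1}=\frac{kd}{r+1-k},\qquad
\dim\Lambda^{k+1}=\frac{(r-k)d}{k+1}.
\end{equation}

Let $\varepsilon(i,S)=(-1)^{|\{t\in S:\,t<i\}|}$. Define linear operators $C_i:\Lambda^m\to\Lambda^{m+1}$ and $\partial_i:\Lambda^m\to\Lambda^{m-1}$ by
\begin{align*}
C_i(v\mathbf e_S)&=\varepsilon(i,S)\,v\mathbf e_{S\cup\{i\}}&&\text{if }i\notin S,\\
\partial_i(v\mathbf e_S)&=\varepsilon(i,S)\,v\mathbf e_{S\setminus\{i\}}&&\text{if }i\in S,
\end{align*}
and by zero in the other cases. Set
\[
\Gamma=\sum_{i=1}^r\rho_i\partial_i,\qquad
G_{jp}=\sum_{i=1}^r(A_i)_{jp}C_i,
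\]
and $B=A_0+\sum_i\beta_iA_i$. The operators $G_{jp}$ are public, the clients know $\Gamma$, and the server will know $B$.

\begin{lemma}\label{lem:comm}
For all $j,p\in[P]$ and $w\in\Lambda^k$,
\begin{equation}\label{eq:comm}
B_{jp}w+G_{jp}\Gamma w+\Gamma G_{jp}w=A(\theta)_{jp}\,w .
\end{equation}
\end{lemma}

\begin{proof}
We first check the standard fact that $\partial_tC_i+C_i\partial_t$ is the identity if $t=i$ and zero otherwise. If $t=i$, one of the two products kills $v\mathbf e_S$. The other returns it, because its two signs agree. If $t\ne i$, both products vanish unless $i\notin S$ and $t\in S$. In that case they give the same term, with the signs $\varepsilon(i,S)\varepsilon(t,S\cup\{i\})$ and $\varepsilon(t,S)\varepsilon(i,S\setminus\{t\})$. These are opposite, since exactly one of $i<t$ and $t<i$ holds.

Hence $G_{jp}\Gamma+\Gamma G_{jp}$ is multiplication by $\sum_i\rho_i(A_i)_{jp}$. Now use $\beta+\rho=\lambda(\theta)$ and \eqref{eq:affine}.
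\end{proof}

The same $\Gamma$ works for all $P^2$ pairs $(j,p)$. For this reason, one extra vector per slot in each direction will suffice.

\subsection{Private Embedding Upload}

To give $\beta$ to the server, we use private simultaneous messages~\cite{fkn,ik} in the following standard form. Appendix~\ref{app:ach} contains a proof.

\begin{lemma}\label{lem:psm}
There is a random string $\xi$ with the following property. For every $f:\Theta\to\F^r$ there are messages $\mu_n=\mu_n(f,\theta_n,\xi)$ such that a decoder that does not depend on $f$ recovers $f(\theta)$ from $\mu_{[N]}$. The distribution of $\mu_{[N]}$ depends on $(f,\theta)$ only through $f(\theta)$. Each $\mu_n$ consists of an element of $\Theta_n$ and at most $2r|\Theta|$ field symbols.
\end{lemma}

The keys consist of $\xi$ and of independent uniform variables, distributed as follows. All clients receive $\xi$, $\rho$, and pads $z_p\in\Lambda^k$ and $z'_p\in\Lambda^{k-1}$ for every $p\in[P]$. The server receives $\tau\in\F^{P\times P}$, and pads $u_j\in\Lambda^k$ and $u'_j\in\Lambda^{k+1}$ for every $j\in[P]$. In addition, the owner of slot $j$ receives the correction
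\begin{equation}\label{eq:kappa}
\kappa_j=u_j+\Gamma u'_j+\sum_p\big(G_{jp}z'_p+\Gamma G_{jp}z_p-\tau_{jp}z_p\big).
\end{equation}
None of these depends on the inputs.

Client $n$ uploads $\mu_n$ for the function $f=\lambda-\rho$. For each of its slots $p$, it also uploads
\begin{equation}\label{eq:up}
x_p=w_p+z_p,\qquad x'_p=\Gamma w_p+z'_p .
\end{equation}

\subsection{Blind Aggregation and Decoding}

The server decodes $\beta$ from $\mu_{[N]}$ and forms $B$. To the owner of slot $j$ it sends
\begin{align}
y_j&=\sum_p\big(B_{jp}x_p+G_{jp}x'_p\big)+u_j,\label{eq:down1}\\
y'_j&=\sum_pG_{jp}x_p+u'_j,\label{eq:down2}\\
\widetilde B_{jp}&=B_{jp}+\tau_{jp}\quad\text{for all }p\in[P].\label{eq:down3}
\end{align}
Substituting \eqref{eq:up} and applying Lemma~\ref{lem:comm} to each $w_p$ gives
\begin{align*}
y_j+\Gamma y'_j={}&o_j+u_j+\Gamma u'_j\\
&+\sum_p\big(B_{jp}z_p+G_{jp}z'_p+\Gamma G_{jp}z_p\big).
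\end{align*}
By \eqref{eq:kappa} and \eqref{eq:down3}, the client therefore recovers
\begin{equation}\label{eq:dec}
o_j=y_j+\Gamma y'_j-\sum_p\widetilde B_{jp}z_p-\kappa_j .
\end{equation}

\subsection{Illustrative Example}\label{sec:example}

Take $N=4$ and $s=1$, and suppose that the clients form two pairs, each sharing one entity. The pairing is secret and is one of $12|34$, $13|24$ and $14|23$. For a client, learning the average is equivalent to learning its partner's vector.

Let $j_0,j_1,j_2$ be the partners of client $j$ in the three pairings, and put $\Delta_i=w_{j_i}-w_{j_0}$. Client $j$ wants
\[
w_{j_0}+\lambda_1\Delta_1+\lambda_2\Delta_2,\qquad
\lambda\in\{(0,0),(1,0),(0,1)\}.
\]
So $r=2$. Choose $k=1$ and $d=2$, and write $w=(w(1),w(2))$. We omit the pads and the control messages.

Each client uploads three symbols, namely $w$ and $\langle\rho,w\rangle$. The server returns the three symbols
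\begin{align*}
y&=w_{j_0}+\beta_1\Delta_1+\beta_2\Delta_2
 +\big(\langle\rho,\Delta_1\rangle,\langle\rho,\Delta_2\rangle\big),\\
y'&=\Delta_1(2)-\Delta_2(1).
\end{align*}
It does not need $\rho$, because each $\langle\rho,\Delta_i\rangle$ is a difference of uploaded symbols. The client computes
\[
y+(-\rho_2y',\rho_1y')=w_{j_0}+\sum_{i=1}^2(\beta_i+\rho_i)\Delta_i,
\]
which is its partner's vector.

\begin{Remark}
For long vectors the example has loads $(3/2,3/2)$. Forwarding all vectors gives $(1,3)$, and uploading a separate vector for each possible partner gives $(3,1)$. The proof of Theorem~\ref{thm:int} shows that the total load $3$ is optimal here, even with interaction.
\end{Remark}

\section{Theoretical Analysis}

\subsection{Performance and Privacy Guarantees}

The inner and outer bounds belong to one family of polygons. For an integer $\nu\ge1$, let $\cP_\nu$ be the set of $(U,D)$ such that
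\begin{equation}\label{eq:poly}
a(a+1)U+b(b+1)D\ge\nu(\nu+1)
\end{equation}
for all integers $a,b\ge0$ with $a+b=\nu$. Consider the points
\[
\mathbf p_a=\Big(\frac\nu a,\frac\nu{\nu+1-a}\Big),\qquad a\in[\nu].
\]
They lie in order on the strictly convex curve $1/U+1/D=1+1/\nu$. For $0<a<\nu$, the boundary line of \eqref{eq:poly} passes through $\mathbf p_a$ and $\mathbf p_{a+1}$. The other two inequalities are $U\ge1$ and $D\ge1$. Hence $\cP_\nu$ consists of the pairs that dominate a convex combination of the $\mathbf p_a$. For positive $U,D$,
\begin{equation}\label{eq:sandwich}
\tfrac1U+\tfrac1D\le1\ \Rightarrow\ (U,D)\in\cP_\nu
\ \Rightarrow\ \tfrac1U+\tfrac1D\le1+\tfrac1\nu .
\end{equation}
The second implication follows from convexity. For the first, the Cauchy--Schwarz inequality bounds the left side of \eqref{eq:poly} from below by $(\sqrt{a(a+1)}+\sqrt{b(b+1)})^2\ge\nu(\nu+1)$.

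\begin{theorem}\label{thm:ach}
For every hidden linear map of the form \eqref{eq:affine}, over any finite field, BlindEA is correct and private. Every pair in $\cP_{r+1}$ is achievable. In particular, every positive pair with $1/U+1/D\le1$ is achievable.
\end{theorem}

\begin{proof}
Correctness is \eqref{eq:dec}, and privacy is proved in Appendix~\ref{app:ach}. The lengths of $\mu_n$ and of \eqref{eq:down3} do not depend on $d$. By \eqref{eq:dims}, as $\ell\to\infty$ the loads tend to
\[
\Big(\frac{r+1}{r+1-k},\ \frac{r+1}{k+1}\Big).
\]
For $k=0,\ldots,r$ these are the vertices of $\cP_{r+1}$. Convex combinations are obtained by splitting the $d$ coordinates among executions with independent keys. This preserves both privacy conditions.
\end{proof}

Our main result is that this tradeoff is optimal for embedding aggregation in large systems.

\begin{theorem}\label{thm:cap}
Let $L=\min\{\lfloor N/2\rfloor,\lfloor M/s\rfloor\}$. The capacity region of one-round secure embedding aggregation satisfies
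\[
\cP_{(Ns)^2+1}\subseteq\cR\subseteq\cP_L .
\]
Thus $1/U+1/D\le1$ is sufficient and $1/U+1/D\le1+1/L$ is necessary. Along any sequence of systems with $L\to\infty$, a positive pair is achievable in all of them if and only if $1/U+1/D\le1$.
\end{theorem}

\begin{proof}
The first inclusion is Theorem~\ref{thm:ach} with $r=(Ns)^2$. The second is proved in Appendix~\ref{app:conv}. The remaining claims follow from \eqref{eq:sandwich}.
\end{proof}

In particular, the minimum of $U+D$ lies between $4L/(L+1)$ and $4$, compared with $2$ without privacy. Taking $b=1$ in \eqref{eq:poly} shows that $U=1$ forces $D\ge L$. Likewise, $D=1$ forces $U\ge L$.

\begin{Remark}\label{rem:align}
The converse uses only correctness and privacy against the server. It also allows the distribution of the keys to depend on the entity sets. It therefore covers a free interactive phase that depends on the entity sets but not on the embeddings and reveals nothing to the server: take each party's view of that phase as its key. No private alignment of the entities can improve on \eqref{eq:main} in the limit, and BlindEA attains \eqref{eq:main} without one.
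\end{Remark}

\begin{corollary}\label{cor:route}
Suppose that $L$ senders deliver long messages to $L$ receivers through one router, according to a permutation. The delivery takes one round, uses one-time keys, and hides the messages and the permutation perfectly from the router. Let $U$ and $D$ be the loads of the senders and the receivers, respectively. The infimum of $\max\{U,D\}$ lies between $2L/(L+1)$ and $2$.
\end{corollary}

\begin{proof}
Routing is a hidden linear map in which each receiver's control input names its sender, so Theorem~\ref{thm:ach} gives the upper bound. Appendix~\ref{app:conv} proves $(U,D)\in\cP_L$ for exactly this task, and \eqref{eq:sandwich} gives the lower bound.
\end{proof}

Finally, consider \emph{interactive} protocols with any fixed number of rounds. In each round the clients upload and the server replies. Every message may depend on all that its sender has seen. The loads count all rounds, and privacy against the server covers its entire view.

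\begin{theorem}\label{thm:int}
Suppose that $4$ divides $N$ and $M\ge sN/2$. Every correct interactive protocol for \eqref{eq:task} that is private against the server has $U+D\ge3$.
\end{theorem}

The proof is in Appendix~\ref{app:int}.

\subsection{Complexity Analysis}

We give the costs for embedding aggregation with $r=P^2$ and $k=\lfloor r/2\rfloor$.

\noindent\textbf{Offline Storage Cost.} Apart from $\xi$, whose size does not depend on $d$, each party stores $O(Pd+P^2)$ key symbols. Each aggregation needs fresh keys. The keys can come from a dealer. Given private pairwise channels, the parties can also generate them in advance. Indeed, by~\cite{hm}, perfectly private computation is possible whenever no two corruptible sets cover all parties. This holds when the corruptible sets are the server and the proper subsets of the clients. The coalition of all clients already knows every input.

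\noindent\textbf{Online Communication Cost.} Each client uploads at most $2sd$ symbols, together with a control message of $O(P^2(M+1)^P)$ symbols. It downloads at most $2sd+sP$ symbols.

\noindent\textbf{Online Computation Cost.} Each $G_{jp}$ is a single operator $C_i$, which only moves coordinates and changes signs. Apart from the control messages, the server performs $O(P^2d)$ field operations and each client performs $O(sP^2d)$.

\noindent\textbf{Embedding Length.} The protocol codes over blocks of $\binom rk\le2^{P^2}$ symbols, and $d$ must also be large enough to absorb the control messages. Such lengths are far beyond those of practical embeddings. The lower bounds hold for every $d$.

\section{Conclusion}

A single server can average embeddings by entity, in one round and at constant load, while learning nothing about the entities. For many clients and long embeddings, the optimal tradeoff is $1/U+1/D=1$. Three questions remain open: the exact region for finite $N$, whether interaction can lower the limiting total load below $4$, and whether bounded loads are possible in one round with $d$ polynomial in $N$.

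\appendices

\section{Proof of Privacy in Theorem~\ref{thm:ach}}\label{app:ach}

\begin{proof}[Proof of Lemma~\ref{lem:psm}]
Identify each $\Theta_n$ with a cyclic group. Let $\xi$ consist of independent uniform shifts $\sigma_n\in\Theta_n$ and pads $\eta_{n,c}\in\F^r$, for $n\in[N]$ and $c\in\Theta$. Client $n$ sends $c^*_n=\theta_n+\sigma_n$ and all pads $\eta_{n,c}$ with $c_n=c^*_n$. Client $1$ also sends the table
\[
\Big(f(c-\sigma)+\sum_n\eta_{n,c}\Big)_{c\in\Theta}.
\]
All $N$ pads of entry $c^*$ are sent, so the decoder recovers $f(\theta)$.

The index $c^*$ is uniform, and given $c^*$ the transmitted pads are uniform. Every entry other than $c^*$ contains a pad that is not sent and occurs in no other entry. These entries are therefore jointly uniform given $c^*$ and the transmitted pads. The remaining entry is determined by the transmitted pads and $f(\theta)$.
\end{proof}

\noindent\textbf{Privacy against the server.} Fix all inputs. The server sees its key $(\tau,u,u')$, the vectors $(x,x')$, and $\mu_{[N]}$. Its key is uniform and independent of the uploads, since the uploads do not use the corrections $\kappa_j$.

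Given $(\rho,\xi)$, the pads $(z,z')$ make $(x,x')$ uniform. Hence $(x,x')$ is uniform and independent of $\mu_{[N]}$. By Lemma~\ref{lem:psm}, the distribution of $\mu_{[N]}$ given $\rho$ is determined by $\beta=\lambda(\theta)-\rho$, and $\beta$ is uniform for every $\theta$. So the distribution of the server's view does not depend on the inputs.

\noindent\textbf{Privacy against clients.} A coalition sees the common key $\omega=(\rho,\xi,z,z')$, whose distribution is fixed. For each slot $j$ that it owns, it also sees $(\widetilde B_j,y'_j,\kappa_j,y_j)$, where $\widetilde B_j$ is row $j$ of $\widetilde B$.

Fix all inputs and $\omega$. This fixes $\Gamma$, $B$, $x$ and $x'$. By \eqref{eq:down3} and \eqref{eq:down2}, $\widetilde B_j$ and $y'_j$ are fixed translates of the row $\tau_j$ and of $u'_j$. By \eqref{eq:kappa}, $\kappa_j$ equals $u_j$ plus a function of $(\tau_j,u'_j)$. Thus
\[
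(\tau_j,u'_j,u_j)\longmapsto(\widetilde B_j,y'_j,\kappa_j)
\]
is a bijection. The triples on the right are therefore uniform and independent over $j$. Finally, \eqref{eq:dec} determines $y_j$ from this triple, $\omega$ and $o_j$. The coalition's keys and downloads can thus be sampled exactly from its outputs alone. \hfill$\square$

\section{Proof of the Converse in Theorem~\ref{thm:cap}}\label{app:conv}

Fix a protocol with loads $(U,D)$. Entropies are measured in units of $sd\log q$.

Choose $L$ disjoint blocks of $s$ entities. Designate $L$ clients as senders and $L$ others as receivers, and index each group by $[L]$. Sender $i$ holds block $i$ with embeddings $W_i$. The $W_i$ are uniform on $\F^{sd}$ and are independent of one another and of the keys. For a permutation $\pi$ of $[L]$, receiver $j$ holds block $\pi(j)$ with zero embeddings. All remaining clients hold no entity. The output of receiver $j$ is $W_{\pi(j)}/2$, so it recovers $W_{\pi(j)}$.

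In this appendix, $X_i$ is the upload of sender $i$, $Y_j$ is the download of receiver $j$, and complements are taken in $[L]$. Let $V$ consist of $Z_0$ and the uploads of all clients other than the senders. We write $H_\pi$ and $I_\pi$ for information quantities under a fixed $\pi$. We have $H_\pi(X_i)\le U$ and $H_\pi(Y_j)\le D$, together with the following facts.
\begin{itemize}
\item[(F1)] $V$ is a function of $Z$. Given $Z$, the $X_i$ are independent, and $H_\pi(X_i|Z)=1$.
\item[(F2)] $Y_j$ is a function of $(V,X_{[L]})$, and $X_{\pi(j)}$ is a function of $(Z,Y_j)$.
\item[(F3)] The distribution of $(V,X_{[L]},Y_{[L]})$ does not depend on $\pi$.
\end{itemize}
For (F1), note that given $Z$, the upload $X_i$ is a function of $W_i$. This function is injective, since otherwise receiver $\pi^{-1}(i)$ could not decode. Fact (F2) follows from the model and correctness, and (F3) is privacy against the server.

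For integers $k,m\ge0$ with $k+m\le L$, let $\Phi(k,m)$ be the average of
\[
H_\pi(X_S\mid Z,X_{S^c},Y_J)
\]
over all triples $(\pi,S,J)$ with $|S|=k$, $|J|=m$ and $\pi(J)\cap S=\varnothing$. It measures the uncertainty about $k$ senders that remains after reading the downloads of $m$ receivers who want none of them. Note that $\Phi(0,m)=0$. We show that small downloads keep this uncertainty large, while small uploads force it to decay.

\begin{lemma}\label{lem:down}
$D\ge1$ and $\Phi(k,m)\ge k-m(D-1)$.
\end{lemma}

\begin{proof}
By (F1) and (F2),
\[
0\le H_\pi(Y_j|Z,X_{\pi(j)})=H_\pi(Y_j|Z)-1\le D-1 .
\]
For $j\in J$ we have $\pi(j)\in S^c$, so $H_\pi(Y_J|Z,X_{S^c})\le m(D-1)$. Conditioning on $Y_J$ lowers $H_\pi(X_S|Z,X_{S^c})=k$ by at most this amount.
\end{proof}

\begin{lemma}\label{lem:up}
For $0\le k<L$,
\[
\sum_{m=0}^{L-k-1}\big[\Phi(k+1,m)-\Phi(k,m)\big]\le k(U-1)+U,
\]
and every term of the sum is nonnegative.
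\end{lemma}

\begin{proof}
Choose a uniform $k$-set $S$ of senders and, independently, a uniform sequence $\mathbf j=(j_1,\ldots,j_{L-k})$ of distinct receivers. Then choose $\pi$ uniformly among the permutations that map these receivers onto $S^c$. Put $J_m=\{j_1,\ldots,j_m\}$. All information quantities below are computed for fixed $(S,\mathbf j,\pi)$, and $\mathbb E$ averages over these choices.

Fix $m<L-k$, and write $j=j_{m+1}$ and $i=\pi(j)$. The sampling is invariant under relabeling the senders and the receivers, and such relabelings act transitively on the triples that define each value of $\Phi$. So $(\pi,S,J_m)$ is uniform among the triples defining $\Phi(k,m)$, and $(\pi,S\cup\{i\},J_m)$ is uniform among those defining $\Phi(k+1,m)$. Let
\[
Q=(V,X_{S^c\setminus\{i\}},Y_{J_m}).
\]
Since $V$ is a function of $Z$, the chain rule gives
\begin{equation}\label{eq:incr}
\Phi(k+1,m)-\Phi(k,m)=\mathbb E\,H_\pi(X_i|Z,Q)\ge0 .
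\end{equation}
By (F2), $X_i$ is a function of $(Z,Y_j)$. Hence
\begin{align}
H_\pi(X_i|Z,Q)&=I_\pi(X_i;Y_j|Z,Q)\notag\\
&\le I_\pi(Z,X_i;Y_j|Q)\notag\\
&=I_\pi(Z;Y_j|Q,X_i)+I_\pi(X_i;Y_j|Q).\label{eq:split}
\end{align}
We sum the two terms of \eqref{eq:split} over $m$ separately.

In the first term, the conditioning is $(V,X_{S^c},Y_{J_m})$, so the sum telescopes:
\begin{align*}
&\sum_m I_\pi(Z;Y_{j_{m+1}}|V,X_{S^c},Y_{J_m})\\
&\qquad=I_\pi(Z;Y_{J_{L-k}}|V,X_{S^c})\\
&\qquad\overset{(a)}\le I_\pi(Z;X_S|V,X_{S^c})\\
&\qquad\overset{(b)}=H_\pi(X_S|V,X_{S^c})-k\ \le\ k(U-1).
\end{align*}
Here $(a)$ follows from (F2), and $(b)$ from (F1).

For the second term, fix $S$ and $\mathbf j$. For every $v\in S^c$, define
\[
g_m(v)=I_\pi(X_v;Y_{j_{m+1}}\mid V,X_{S^c\setminus\{v\}},Y_{J_m}).
\]
By (F3), the number $g_m(v)$ does not depend on $\pi$. The second term of \eqref{eq:split} is $g_m(\pi(j_{m+1}))$, and given $(S,\mathbf j)$ the sender $\pi(j_{m+1})$ is uniform on $S^c$. The conditional expectation of the sum over $m$ is therefore
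\begin{align*}
&\frac1{L-k}\sum_{v\in S^c}\sum_m g_m(v)\\
&\quad=\frac1{L-k}\sum_{v\in S^c}I_\pi(X_v;Y_{J_{L-k}}|V,X_{S^c\setminus\{v\}})\le U .
\end{align*}
Adding the two bounds and using \eqref{eq:incr} proves the lemma.
\end{proof}

Now let $a+b=L$ with $a\ge1$ and $b\ge0$. For every $k\le a-1$ we have $b\le L-k-1$, so we may keep only the terms with $m\le b$ in Lemma~\ref{lem:up}. Summing over $k=0,\ldots,a-1$ gives
\[
\sum_{m=0}^b\Phi(a,m)\le\binom a2(U-1)+aU=\binom{a+1}2(U-1)+a .
\]
By Lemma~\ref{lem:down}, the left side is at least $a(b+1)-\binom{b+1}2(D-1)$. Hence
\[
a(a+1)(U-1)+b(b+1)(D-1)\ge2ab .
\]
Since $a(a+1)+b(b+1)+2ab=L(L+1)$, this is \eqref{eq:poly} with $\nu=L$. The case $a=0$ is $D\ge1$. As $\cP_L$ is closed, $\cR\subseteq\cP_L$.

The proof used only the two alphabet bounds and (F1)--(F3). These also hold when the distribution of $Z$ depends on $\pi$, provided that $Z$ is independent of the embeddings and the server's view reveals nothing. This justifies Remark~\ref{rem:align}. \hfill$\square$

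\section{Proof of Theorem~\ref{thm:int}}\label{app:int}

Pair up all $N$ clients and give each pair its own block of $s$ entities. Let the embeddings $W_1,\ldots,W_N$ be independent and uniform, and write $n'$ for the partner of $n$. Let $T_n$ be the complete transcript on link $n$, and let $T=T_{[N]}$. Entropies are again in units of $sd\log q$.

We first note that $(Z,T_n)$ determines both $W_n$ and $W_{n'}$. Call a value of $W_n$ \emph{consistent} if, with the key $Z_n$ and the downloads in $T_n$, it produces the uploads in $T_n$. Replacing $W_n$ by a consistent value leaves all of $T$ unchanged. It therefore leaves the partner's output $(W_n+W_{n'})/2$ unchanged, so only one value is consistent. The output of client $n$ then gives $W_{n'}$.

It follows that $H(T|Z)=N$. Since the downloads are functions of $Z_0$ and the uploads,
\begin{equation}\label{eq:budget}
I(Z;T|Z_0)=H(T|Z_0)-N\le N(U-1).
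\end{equation}
The lower bound in the next lemma is a dependence balance inequality in the sense of~\cite{hw}.

\begin{lemma}\label{lem:db}
For every pairing and every $S\subseteq[N]$,
\[
0\le I(T_S;T_{S^c}|Z_0)-I(T_S;T_{S^c}|Z)\le N(U-1).
\]
\end{lemma}

\begin{proof}
Since $Z_0$ is part of $Z$, the difference equals
\begin{equation}\label{eq:diff}
I(Z;T_S|Z_0)+I(Z;T_{S^c}|Z_0)-I(Z;T|Z_0).
\end{equation}
Each of the first two terms is at most $I(Z;T|Z_0)$, so \eqref{eq:budget} gives the upper bound.

For the lower bound, let $X^t$ denote the uploads in round $t$, and let $T^{<t}$ denote the transcript before that round. Given $(Z,T^{<t})$, the $W_n$ are independent, and each is uniform on the values consistent with $(Z_n,T_n^{<t})$. Hence
\[
H(X^t|Z,T^{<t})=\sum_n\alpha_{n,t},\qquad
\alpha_{n,t}=H(X_n^t|Z,T_n^{<t}).
\]
The downloads are determined by $Z_0$ and the uploads so far. The chain rule thus gives
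\[
I(Z;T|Z_0)=\sum_t\Big[H(X^t|Z_0,T^{<t})-\sum_n\alpha_{n,t}\Big].
\]
For the set $S$, we drop the download terms from the chain rule and obtain
\begin{align*}
I(Z;T_S|Z_0)&\ge\sum_tI(Z;X_S^t|Z_0,T_S^{<t})\\
&\ge\sum_t\Big[H(X_S^t|Z_0,T^{<t})-\sum_{n\in S}\alpha_{n,t}\Big].
\end{align*}
Add this to the same inequality for $S^c$. Subadditivity of entropy then shows that \eqref{eq:diff} is nonnegative.
\end{proof}

Fix $S$ with $|S|=N/2$. By privacy against the server, the number $\chi=I(T_S;T_{S^c}|Z_0)$ is the same for all pairings.

First take a pairing in which every pair has one member in $S$. Given $Z$, each of $T_S$ and $T_{S^c}$ determines all the embeddings. So $I(T_S;T_{S^c}|Z)=N$, and Lemma~\ref{lem:db} gives $\chi\ge N$.

Next take a pairing in which every pair lies within $S$ or within $S^c$. This is possible because $4$ divides $N$. Given $(Z,W_n)$, the transcript $T_n$ is a function of the downloads of client $n$, and it determines $W_{n'}$. Hence $H(T_n|Z,W_n,W_{n'})\le D-1$, and
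\[
H(T_S|Z)\le H(W_S)+|S|(D-1)=ND/2 .
\]
The same holds for $S^c$. Since $H(T|Z)=N$, we get $I(T_S;T_{S^c}|Z)\le N(D-1)$. Lemma~\ref{lem:db} now gives
\[
N\le\chi\le N(D-1)+N(U-1),
\]
that is, $U+D\ge3$. \hfill$\square$

\end{document}
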